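\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\PR}[1]{\mathrm{P}\!\left[#1\right]}
\newcommand{\E}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\vx}{\mathbf x}
\newcommand{\va}{\mathbf a}

\title{The sharp connectivity threshold of nearest neighbor graphs\\ in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thresholding-based subspace clustering (TSC) relies on the $k$-nearest neighbor graph of
the points in each subspace being connected. For $n$ random points in a fixed dimension $d$
this requires $k$ of order $\log n$, with a constant that is unknown even in the plane. We
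determine the threshold up to a factor $1+o(1)$ whenever $d\to\infty$, however slowly, and
$d\le\log n/(\log\log n)^3$. As $d$ increases, the threshold starts at $\log n/(d\log d)$,
falls to a plateau at $\sqrt{\log n}$ on which it does not depend on $d$, and then falls
again to $(2/d)\log_2 n$. This behavior results from the competition between two kinds of
isolated cliques. As a consequence, we obtain the number of neighbors that TSC needs for
exact segmentation. We also find that its data-driven variant has a phase transition at
subspace dimension $0.861\ldots\sqrt{\log n}$.
\end{abstract}

\section{Introduction}

Consider a data set $\X=\X_1\cup\dots\cup\X_L$ in $\reals^m$, where $\X_\ell$ consists of
$n$ random unit vectors from an unknown $d$-dimensional subspace $S_\ell$. Subspace
clustering is the task of recovering the sets $\X_\ell$ \cite{vidal}. The TSC algorithm
\cite{hb} joins every point to its $k$ nearest neighbors and applies spectral clustering
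to the resulting graph. It is exact if no edge joins different subspaces and every
$\X_\ell$ induces a connected subgraph. The first requirement favors small $k$, so one
would like to know the smallest $k$ that meets the second.

Heckel, Agustsson, and B\"olcskei \cite{hab} brought this question into subspace
clustering. They showed that $k=c(d)\log n$ suffices, where the constant, made explicit in
\cite[Lem.~2]{hb}, is of order $(12\pi)^{d}$. They suspected the growth in $d$ to be an
artifact, and regarded the order $\log n$ as necessary. Both points matter for their
modified TSC algorithm, which selects $k=d$ automatically. With a constant of order
$(12\pi)^d$, the condition $d\ge c(d)\log n$ cannot hold.

The connectivity of nearest neighbor graphs is also a classical problem in geometric
probability \cite{brito,xue}. In the plane, Balister, Bollob\'as, Sarkar, and Walters proved
that the threshold is asymptotic to $c\log n$ for some $c\in[0.3043,0.5139]$
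\cite{bbsw,bbsw2}, and Walters \cite{walters} lowered the upper bound to $0.4125$. If the
distances are replaced by i.i.d.\ random variables, three neighbors suffice \cite{cooper}.
In high dimensions two neighbors suffice for percolation \cite{haggstrom}, but this says
nothing about the rare small components that decide connectivity. For the graph joining all
pairs within a fixed distance, Hu \cite{hu} recently obtained a connectivity law that is
uniform in the dimension. To our knowledge, no asymptotically exact threshold was known for
a nearest neighbor graph in dimension two or higher.

\paragraph*{Contributions:} We give an explicit formula for the connectivity threshold,
with a relative error that vanishes as $d\to\infty$. For fixed $d$ it shows that the
constant in front of $\log n$ decays like $1/(d\log d)$. For growing $d$ it shows that the
order $\log n$ is not necessary, and that the threshold passes through several distinct
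regimes.

The proofs for fixed $d$ tile the space into small cells, which costs a factor exponential
in $d$. We do not use a tiling. Our main tool is a large deviation bound showing that, in
high dimensions, the cheapest way to keep a set of points from being selected as neighbors
is to empty its surroundings. We combine it with a count of spanning trees, in the spirit of
\cite{kostochka}, and with random oriented paths, a device from high-dimensional
percolation \cite{cox}. One of our two lower bound constructions is a high-dimensional
version of the small cluster inside an empty annulus used in \cite{bbsw}.

\paragraph*{Notation:} We write $\log$ for the natural logarithm, $x\wedge y$ for
$\min\{x,y\}$, and $\mathbb S^{d-1}$ for the unit sphere in $\reals^d$. The ball with center
$x$ and radius $r$ is $B(x,r)$. A set is $r$-separated if its points have pairwise distances
greater than $r$. The letters $c,C$ denote positive constants that may change from line to
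line.

\section{The TSC graph}

Let $\va_1,\dots,\va_n$ be i.i.d.\ uniform on $\mathbb S^{d-1}$, and measure distances by
$\arccos|\langle\va_i,\va_j\rangle|$. The graph $G_k$ joins two points if at least one of
them is among the $k$ nearest neighbors of the other. Since $G_k\subseteq G_{k+1}$, its
connectivity is described by the random variable
\[
k^*=\min\{k\colon G_k\text{ is connected}\}.
\]

TSC with parameter $q$ builds the $q$-nearest neighbor graph of $\X$ with respect to the
same distance. Modified TSC \cite{hab}, in the noiseless case considered here, takes for
each $\vx_j\in\X$ the smallest number of nearest neighbors whose span contains $\vx_j$. It
joins $\vx_j$ to those neighbors that have a nonzero coefficient in the least-squares
representation of $\vx_j$. In both algorithms we estimate $L$ by the number $\hat L$ of
connected components of the graph. Spectral clustering then returns these components
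\cite{luxburg}. The segmentation is therefore correct if and only if the components are the
sets $\X_\ell$.

\section{Analytical performance results}

Set $\lambda=d\wedge\log\log n$ and
\begin{equation}\label{eq:psi}
\psi(k)=\Big(k+\frac d2\log2\Big)\wedge\Big(\frac d2\log(d\lambda)\Big).
\end{equation}
Let $\kappa=\kappa(n,d)$ be the solution of $\kappa\,\psi(\kappa)=\log n$, that is,
\[
\kappa=\max\left\{\sqrt{\log n+\Big(\frac{d\log2}{4}\Big)^2}-\frac{d\log 2}{4},\ \
\frac{2\log n}{d\log(d\lambda)}\right\}.
\]
Our main result, proven in Section~\ref{sec:proofs}, identifies $\kappa$ as the threshold.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1/2)$ there is a $d_0$ with the following property. If $n\ge16$
and
\begin{equation}\label{eq:range}
d_0\le d\le\frac{\log n}{(\log\log n)^3},
\end{equation}
then, with probability at least $1-n^{-\varepsilon/2}$,
\[
(1-\varepsilon)\,\kappa\le k^*\le(1+\varepsilon)\,\kappa .
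\]
\end{theorem}

The theorem applies in particular to every fixed $d\ge d_0$ as $n\to\infty$. The proof uses
only that the underlying space is homogeneous, connected, and nearly flat at small scales.
The result thus also holds for the sphere with its usual distance and for the flat torus.
The regimes are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\toprule
dimension $d\to\infty$, subject to \eqref{eq:range} & $k^*$, up to a factor $1+o(1)$\\
\midrule
$d\le\log\log n$ & $\log n/(d\log d)$\\
$\log\log n\le d\le4\sqrt{\log n}/\log\log n$ & $2\log n/\big(d\log(d\log\log n)\big)$\\
$4\sqrt{\log n}/\log\log n\le d\ll\sqrt{\log n}$ & $\sqrt{\log n}$\\
$d\sim(4\beta/\log2)\sqrt{\log n}$, \ $\beta>0$ fixed &
$\big(\sqrt{1+\beta^2}-\beta\big)\sqrt{\log n}$\\
$d\gg\sqrt{\log n}$ & $(2/d)\log_2n$\\
\bottomrule
\end{tabular}
\end{center}

To interpret \eqref{eq:psi}, take as the unit of length the radius of a ball that contains
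$k$ points on average. There are two ways for $k+1$ points to form a component. They can be
spread out like the vertices of a \emph{simplex} with edges of unit length. Each point then
lies in a ball of radius $1/\sqrt2$, which costs a factor $2^{-d/2}$ in probability, and
needs an empty unit ball of its own, which costs $e^{-k}$. Alternatively, the points can
collapse into a \emph{droplet} of radius $(d\lambda)^{-1/2}$, small enough for all of them
to share one empty region. Each point then costs $(d\lambda)^{-d/2}$. Theorem~\ref{thm:main}
says that, to first order in the exponent, no component of any size or shape is cheaper. The
droplet determines the first two rows of the table and the simplex the other three.

We next state the consequence for clustering. Let
\[
d^*=\sqrt{\frac{\log n}{1+\frac12\log2}}=0.861\ldots\sqrt{\log n}.
\]

\begin{corollary}\label{cor:tsc}
Fix $L$, $\varepsilon\in(0,1/2)$, and $\theta>0$. Let each $\X_\ell$ consist of $n\ge16$
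i.i.d.\ uniform unit vectors in a $d$-dimensional subspace $S_\ell$, and let all principal
angles between different subspaces be at least $\theta$. If \eqref{eq:range} holds with
$d_0$ sufficiently large, then the following holds with probability at least $1-n^{-c}$.
\begin{enumerate}
\item[(a)] TSC yields the correct segmentation if $(1+\varepsilon)\kappa\le q\le\sqrt n$,
and has $\hat L>L$ if $q<(1-\varepsilon)\kappa$.
\item[(b)] Modified TSC yields the correct segmentation if $d\ge(1+\varepsilon)d^*$, and has
$\hat L>L$ if $d\le(1-\varepsilon)d^*$.
\end{enumerate}
\end{corollary}

In the range \eqref{eq:range}, the angle condition is weaker than the affinity condition of
\cite[Thm.~1]{hab}. Indeed, the latter bounds the cosine of every principal angle by
$\sqrt d/(15\log(Ln))\le1/15$.

We finally note what Theorem~\ref{thm:main} does not settle. For a fixed $d$, it determines
the constant in front of $\log n$ only up to a factor that tends to one as $d$ grows. It
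also does not cover dimensions beyond \eqref{eq:range}. At the upper end of that range, the
threshold has already dropped to $O((\log\log n)^3)$.

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:lower} constructs isolated cliques below the threshold. For the upper
bound, Section~\ref{sec:block} develops the main probabilistic estimate,
Section~\ref{sec:small} excludes small components, and Section~\ref{sec:large} shows that
there is only one large component.

\subsection{Preliminaries}

The points lie in real projective space of dimension $d-1$. As
$\kappa(n,d-1)/\kappa(n,d)\to1$, we may and do let $d$ denote the dimension of this manifold
until the end of Section~\ref{sec:large}. Asymptotic notation refers to $d\to\infty$,
uniformly over all $n$ satisfying \eqref{eq:range}. Constants may depend on $\varepsilon$
and on a fixed parameter $\eta$ introduced below.

It suffices to consider $k=\lfloor(1\pm\varepsilon)\kappa\rfloor$. Write $\psi=\psi(k)$.
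Since $\psi(\cdot)$ is nondecreasing, $k\psi\ge(1+\varepsilon-o(1))\log n$ for the upper
sign, and $k\psi\le(1-\varepsilon)\log n$ for the lower sign. By \eqref{eq:range},
$k\ge c(\log\log n)^3\ge c(\log d)^3$. Moreover, $cd\le\psi(\cdot)\le d\log d$. Hence
\begin{equation}\label{eq:sizes}
\log(dk)=o(\sqrt k),\qquad k\le\log n\le kd^2 .
\end{equation}

\paragraph*{Geometry:} Let $\mu$ be the uniform measure with total mass $n$. A ball of
angular radius $R\le\pi/2$ has mass at least $n(2R/\pi)^d$. The angular radius of a ball of
mass $k$ is therefore at most $2e^{-(\log d)^3/2}$. We take this radius as the unit of
length. A \emph{chart} is a ball of radius $d^{30}$, equipped with normal coordinates. In a
chart, distances are Euclidean and $\mu$ is a constant multiple of Lebesgue measure, both up
to a factor $1+O(d^{-100})$. We use Euclidean geometry in charts, always leaving room for
this factor. A ball of radius $r\le d^{30}$ has mass
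\[
v(r)=(1+o(1))\,kr^d ,
\]
so a chart has mass $n^{o(1)}$. If $0.9\le r\le1.1$, and $x,y$ have distance at least
$\delta$, where $\delta\le1$, then
\begin{equation}\label{eq:lens}
\mu\big(B(x,r)\cap B(y,r)\big)\le2k\,(r^2-\delta^2/4)^{d/2},
\end{equation}
because the intersection lies in a ball around the midpoint of $x$ and $y$.

Define $r_+=1+o(1)$ by $v(r_+)=kd^3$. Let $\cE$ be the event that each ball of radius $r_+$
around a data point contains more than $k$ and at most $2kd^3$ data points, and that each
point of the manifold is within distance $3$ of a data point. A maximal $r_+$-separated set
has at most $2^dn$ elements, and $kd^3\ge d\log n$. The Chernoff bound thus gives
$\PR{\cE}\ge1-n^{-2}$. On $\cE$, all edges of $G_k$ have length at most $r_+$.

\paragraph*{Poissonization:} Let $\cP$ be a Poisson process with intensity measure $\mu$.
Condition on one data point and consider the chart around it. The law of the other data
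points in this chart has density $O(1)$ with respect to the law of $\cP$ in the chart.
Indeed, if the chart has mass $w\le n/2$, then the density at a configuration of $i$ points is
\[
\PR{\mathrm{Poi}(n-w)=n-1-i}\big/\,\PR{\mathrm{Poi}(n)=n-1}=O(1).
\]
We use Mecke's formula \cite[Thm.~4.4]{last} throughout. For $F\ge0$, it states that
\[
\E\sum_{x_1,\dots,x_b\in\cP\text{ distinct}}F(x_1,\dots,x_b;\cP)
=\int\E\,F\big(x_1,\dots,x_b;\cP\cup\{x_1,\dots,x_b\}\big)\,d\mu^{b}.
\]

\subsection{Isolated cliques below the threshold}\label{sec:lower}

Let $k=\lfloor(1-\varepsilon)\kappa\rfloor$, fix a small $\eta>0$, and define $r>1$ by
$v(r)=(1+\eta)k$. If the minimum in \eqref{eq:psi} is attained by the first term, put
$\rho=(1-\eta)/\sqrt2$. We call this the simplex case, and note that then $k\le d\log d$.
Otherwise, in the droplet case, put $\rho=(d\lambda)^{-1/2}$. For a location $o$, taken as
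the origin of a chart, let $F_o$ be the event that
\begin{enumerate}
\item[(i)] $A=\cP\cap B(o,\rho)$ has exactly $k+1$ points and diameter at most $1$;
\item[(ii)] $\Omega=B(o,\rho)\cup\bigcup_{a\in A}B(a,r)$ contains no point of
$\cP\setminus A$;
\item[(iii)] each point of $\cP\setminus A$ within distance $r_+$ of $A$ has at least $k$
other points of $\cP\setminus A$ within distance $r$.
\end{enumerate}
In a configuration satisfying $F_o$ and $\cE$, the set $A$ is a component of $G_k$.

The ball $B(o,\rho)$ contains exactly $k+1$ points with probability at least
$\rho^{d(k+1)}e^{-O(k)}$. The diameter condition is automatic in the droplet case. In the
simplex case, two of the points can be at distance more than $1$ only if their directions
have inner product below $-\eta$. This happens for some pair with probability
$O(k^2e^{-\eta^2d/2})=o(1)$.

Given (i), condition (ii) has probability at least $e^{-\mu(\Omega)}$. In the simplex case,
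$\mu(\Omega)\le(1+\eta+o(1))k^2$. In the droplet case we claim that $\mu(\Omega)=O(k)$. For
$\lambda=d$ this follows from $\Omega\subseteq B(o,r+1/d)$. Otherwise $k\le e^\lambda$ by
\eqref{eq:sizes}. Let $\vartheta$ be a uniformly random direction. If $t\vartheta$ is within
Euclidean distance $r$ of $a$, then $t\le r+\langle a,\vartheta\rangle$. Polar coordinates,
Jensen's inequality, and $\E e^{t\langle a,\vartheta\rangle}\le e^{t^2\|a\|^2/(2d)}$ give
\[
\mu(\Omega)\le Ck\,\E\max_{a\in A}e^{d\langle a,\vartheta\rangle/r}
\le Ck\Big(\sum_{a\in A}\E\,e^{\lambda d\langle a,\vartheta\rangle/r}\Big)^{1/\lambda}
\le Ck\big((k+1)e^{\lambda/2}\big)^{1/\lambda}=O(k).
\]

Given $A$ and (ii), the process outside $\Omega$ is still Poisson. For $y\notin\Omega$ we
have $\mu(B(y,r)\cap\Omega)=o(k)$. In the simplex case this follows by applying
\eqref{eq:lens} to each of the $k+1$ balls $B(a,r)$, and in the droplet case by applying it
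to $B(o,r+\rho)\supseteq\Omega$. So $B(y,r)\setminus\Omega$ has mass at least $(1+\eta/2)k$,
and the expected number of points violating (iii) is at most
$(k+1)kd^3e^{-ck}=o(1)$.

For $\eta$ small enough in terms of $\varepsilon$, we conclude that
\[
\PR{F_o}\ge e^{-(1+\varepsilon/2)k\psi}\ge n^{-1+\varepsilon/2}.
\]
The event $F_o$ depends only on $\cP\cap B(o,4)$, and there are at least
$n/v(8)=n^{1-o(1)}$ disjoint balls of radius $4$. With probability at least
$1-\exp(-n^{\varepsilon/3})$, one of the corresponding events $F_o$ occurs. Conditioning on
$\cP$ having $n$ points multiplies the failure probability by $O(\sqrt n)$. Hence $G_k$ is
disconnected with probability at least $1-2n^{-2}$.

\subsection{The cost of blocking}\label{sec:block}

From now on, $k=\lfloor(1+\varepsilon)\kappa\rfloor$. Fix $\eta\in(0,1/2]$ and redefine $r$
by $v(r)=(1-\eta)k$. A point with at most $k$ other points within distance $r$ is joined to
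all of them. Call a tuple $\gamma$ of distinct points of $\cP$ \emph{blocked} if one of its
vertices has at least $(1-\eta/2)k$ points of $\cP\setminus\gamma$ within distance $r$.
Blocked tuples do occur, since $k$ is much smaller than $\log n$, and one dense cluster can
block many of them at once. The next lemma shows that they can nevertheless be disregarded.
We will apply it to single points and to paths.

Let $k/4\le V\le kd^3$. Let $\pi$ be a probability distribution on tuples of a fixed length,
at most $d^{22}$, of points within distance $d^{29}$ of the center of a chart. Suppose that
$\pi$ has density $p$ with respect to the product of copies of $\mu$. Suppose also that the
sum $\nu$ of its one-point marginals has $\mu$-density at most $C_0/V$, for a constant
$C_0$. For a family $\cF$ of tuples, let $Z(\cF)$ be the sum of $p(\gamma)$ over all
$\gamma\in\cF$ that consist of distinct points of $\cP$. Then $\E Z(\cF)=\pi(\cF)$.

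\begin{lemma}\label{lem:block}
Let $\pi(\cF_0)=1-o(1)$, and suppose that $\PR{Z(\cF)<1/V}\le\zeta$ for all
$\cF\subseteq\cF_0$ with $\pi(\cF)\ge1-\eta$. Then the probability that $\cP$ contains no
unblocked tuple from $\cF_0$ is at most $e^{o(V)}(\zeta+e^{-2V})$.
\end{lemma}

\begin{proof}
We will select $h=\lceil32V/(\eta^2k)\rceil=O(V/k)$ tuples whose neighborhoods hardly
overlap.

\emph{Admissible sequences.} Let $\alpha(z)=\nu(B(z,r))$. We have
\[
\int\alpha^2\,d\nu\le\frac{C_0}V\int\alpha^2\,d\mu
=\frac{C_0}V\iint\mu\big(B(y,r)\cap B(y',r)\big)\,d\nu(y)\,d\nu(y')\le e^{-d/40}.
\]
The last step holds because the integrand is at most $2k(15/16)^{d/2}$ for pairs at distance
at least $1/2$, while the other pairs have measure at most $d^{22}C_0v(1/2)/V$. Call $z$
\emph{exposed} if $\alpha(z)>e^{-d/100}$. The exposed points have $\nu$-measure at most
$e^{-d/200}$.

Let $N(\gamma)$ be the union of the balls of radius $r$ around the vertices of $\gamma$.
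Given $\gamma_1,\dots,\gamma_i$, let $f(x)$ be the number of $t\le i$ with
$x\in N(\gamma_t)$, and set
\[
\Phi_i=\int_{\{f\ge2\}}e^{f}\,d\mu .
\]
Let $\cF(\gamma_1,\dots,\gamma_i)$ consist of those $\gamma\in\cF_0$ that have no exposed
vertex, have no vertex in $\{f\ge1\}$, and satisfy
\begin{equation}\label{eq:adm}
\int_{N(\gamma)\cap\{f\ge2\}}e^f\,d\mu\le\frac{2C_0k}{\eta V}\,\Phi_i .
\end{equation}
A sequence of at most $h$ tuples is \emph{admissible} if each term belongs to the family
defined by its predecessors. For such a sequence,
$\pi(\cF(\gamma_1,\dots,\gamma_i))\ge1-\eta$. Indeed, the first requirement fails with
probability at most $e^{-d/200}$, and the second with probability at most
$hd^{22}e^{-d/100}$. A given $x$ lies in $N(\gamma)$ with probability at most $C_0k/V$, so
\eqref{eq:adm} fails with probability at most $\eta/2$, by Markov's inequality.

Along an admissible sequence, \eqref{eq:adm} and \eqref{eq:lens} give
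\[
\Phi_{i+1}\le\big(1+O(k/V)\big)\Phi_i+e^2\mu\big(N(\gamma_{i+1})\cap\{f=1\}\big)
\le\big(1+O(k/V)\big)\Phi_i+ke^{-d/40}.
\]
As $\Phi_0=0$ and $h=O(V/k)=O(d^3)$, it follows that $\Phi_h=o(k)$.

\emph{Blocking a given sequence.} Fix an admissible sequence of length $h$ and add its
vertices to $\cP$. Vertices of different tuples are more than $r$ apart. If all $h$ tuples
are blocked, we can thus pick one vertex from each, in one of at most $d^{22h}=e^{o(V)}$
ways, such that each of the $h$ corresponding balls contains at least $(1-\eta/2)k$ points
of $\cP$. Let $\tilde f\le f$ be the sum of the indicator functions of these balls. With
$t=\eta/4$, the probability that $\sum_{x\in\cP}\tilde f(x)\ge(1-\eta/2)hk$ is at most
\begin{align*}
\exp\Big(-t(1-\eta/2)hk+\int(e^{t\tilde f}-1)\,d\mu\Big)
&\le\exp\big(-t(1-\eta/2)hk+t(1+t)(1-\eta)hk+\Phi_h\big)\\
&\le\exp\big(-\eta^2hk/16+o(k)\big).
\end{align*}
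So all $h$ tuples are blocked with probability at most $e^{-2V+o(V)}$.

\emph{Selection.} Given $\cP$, choose tuples one at a time as follows. After
$\gamma_1,\dots,\gamma_i$ have been chosen, stop if
$Z=Z(\cF(\gamma_1,\dots,\gamma_i))<1/V$. Otherwise choose $\gamma_{i+1}$ among the tuples of
this family in $\cP$, each $\gamma$ with probability $p(\gamma)/Z\le Vp(\gamma)$. Adding the
vertices of $\gamma_1,\dots,\gamma_i$ to $\cP$ does not change $Z$. By Mecke's formula, the
probability of stopping after $i<h$ choices is therefore at most $V^i\zeta$. Likewise, the
probability of choosing $h$ tuples that are all blocked is at most $V^he^{-2V+o(V)}$. Since
$hV^h=e^{o(V)}$ by \eqref{eq:sizes}, the lemma follows.
\end{proof}

Take $\pi$ to be the law of a single point with density $1/V$ on a set $\Omega$ of mass $V$.
Then $Z(\cF)<1/V$ means that $\cF$ contains no point of $\cP$, so we can take
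$\zeta=e^{-(1-\eta)V}$. We obtain
\begin{equation}\label{eq:void}
\PR{\text{every point of $\cP\cap\Omega$ is blocked}}\le e^{-(1-\eta-o(1))V}.
\end{equation}

\subsection{There are no small components}\label{sec:small}

We begin with the volume estimate that accounts for the term $\frac d2\log2$ in
\eqref{eq:psi}.

\begin{lemma}\label{lem:volume}
Let $k<s\le2kd^6$ and let $x_1$ be the center of a chart. Consider the tuples
$(x_2,\dots,x_s)$ in the chart for which the graph on $x_1,\dots,x_s$ joining all pairs
within distance $r_+$ is connected and has minimum degree at least $k$. Their
$\mu^{s-1}$-measure is at most $2^{-(1-o(1))kd/2}\,e^{o(sk)}$.
\end{lemma}

\begin{proof}
We first pass to a sparse subgraph. Let $J=\lceil\sqrt k\,\rceil$. If each vertex sends a
flow of $J/k$ to each of $k$ of its neighbors, then no vertex receives more than $Js/k$. By
the integrality of network flows, each vertex can send arcs to $J$ distinct neighbors in
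such a way that all in-degrees are at most $\lceil Js/k\rceil$. Give these arcs weight $1$,
add a spanning tree with edge weights $1/s$, and forget the orientations. The result is a
connected loopless graph $H$ on $\{1,\dots,s\}$ with weights $w_{ij}\le3$ and total weight at
most $Js+1$. By \eqref{eq:sizes}, $\log s=o(J)$, and there are at most
$s^{(J+1)s}=e^{o(sk)}$ such graphs. It suffices to bound the measure for one of them.

Write the weighted degrees as $D_i=J(1+t_i)$, and let $g=\sum_i\log(1+t_i)$. The in-degree of
$i$, divided by $J$, is at most $t_i$. These ratios sum to $s$ and lie in $[0,X]$, where
$X=s/k+1/J\ge1$. By concavity,
\begin{equation}\label{eq:gain}
g\ge\frac sX\log(1+X)\ge(1-o(1))\,k\log2 .
\end{equation}

Let $\mathbf L$ be the Laplacian of $H$ with the first row and column removed, and let
$1=\beta_1>\beta_2\ge\dots\ge\beta_s\ge-1$ be the eigenvalues of the random walk on $H$. By
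the matrix-tree theorem,
\[
\det\mathbf L=\frac{\prod_iD_i}{\sum_iD_i}\prod_{i\ge2}(1-\beta_i).
\]
We have $\sum_iD_i\le s^2$ and $\sum_{i\ge2}\beta_i=-1$. The spectral gap is at least the
smallest edge weight divided by $s\sum_iD_i$, by the path argument of
\cite[Lem.~1.9]{chung}. Thus $1-\beta_2\ge s^{-4}$. Charging each arc to its head and each
tree edge to one of its ends, and using $D_i\ge J$ for the other end, we also get
\[
\sum_i\beta_i^2=\sum_{i,j}\frac{w_{ij}^2}{D_iD_j}
\le\frac6J\sum_j\frac{t_j}{1+t_j}\le\frac{6g}J .
\]
On $[-1,1-s^{-4}]$ we have $\log(1-\beta)\ge-\beta-C\beta^2\log s$. Consequently,
$\det\mathbf L\ge J^{s-1}e^{(1-o(1))g}$.

Put $\rho=(1+1/d)r_+$. Every tuple that gives rise to $H$ satisfies
\[
Q=\sum_{i<j}w_{ij}\|x_i-x_j\|^2\le(Js+1)\rho^2.
\]
With $t=d/(2J\rho^2)$, the Lebesgue measure of these tuples is at most
\[
\int e^{t((Js+1)\rho^2-Q)}
=e^{\frac{d(Js+1)}{2J}}\Big(\frac\pi t\Big)^{\frac{d(s-1)}2}(\det\mathbf L)^{-\frac d2}
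\le e^d\left[\Big(\frac{2\pi e}d\Big)^{\frac d2}\rho^d\right]^{s-1}e^{-(1-o(1))gd/2}.
\]
The bracket is $O(\sqrt d)$ times the volume of a ball of radius $\rho$, which corresponds to
mass $O(kd^4)=e^{o(k)}$. The claim now follows from \eqref{eq:gain}.
\end{proof}

Set $r_0=(\log d)/\sqrt d$. Assume $\cE$, and let $A$ be the component of a data point $x$.
We choose \emph{centers} in $A$, starting with $x$. A point is \emph{covered} if it is within
distance $r_0$ of a center. As long as $A$ has uncovered points, one of them is within
distance $r_+$ of a covered point of $A$. We make the former a center and call the latter its
\emph{parent}, breaking ties by a rule that depends only on $A$ and $x$. We stop when there
are $d^3$ centers or when all of $A$ is covered. If there are fewer than $d^3$ centers at the
end, we say that $x$ \emph{lies in a small component}.

\begin{lemma}\label{lem:small}
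The probability that $\cE$ holds and a given data point $x$ lies in a small component is at
most $e^{-(1-o(1))k\psi}$.
\end{lemma}

\begin{proof}
Let $A$ have $s$ points, of which $j<d^3$ are centers, and set $u=s-j$. On $\cE$, the set
$A$ satisfies the hypotheses of Lemma~\ref{lem:volume}. Furthermore, each data point outside
$A$ but within distance $r$ of $A$ has $k$ other data points outside $A$ within distance $r$,
since it would otherwise be joined to $A$. The existence of a set $A$ with these properties
is an event in the chart around $x$. We may therefore pass to $\cP\cup\{x\}$ and apply
Mecke's formula. We then have to integrate, with respect to $\mu^{s-1}/(s-1)!$, the
probability that all points of $\cP$ within distance $r$ of $A$ are blocked. There are
$e^{o(k)}$ pairs $(s,j)$, and we treat them separately.

By \eqref{eq:lens}, the balls of radius $r$ around two centers overlap in mass at most
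$2ke^{-(\log d)^2/8}$. The union of the $j$ balls thus has mass $(1-o(1))(1-\eta)jk$. Since
$\eta$ can be taken arbitrarily small, \eqref{eq:void} shows that the integrand is at most
\begin{equation}\label{eq:integrand}
e^{-(1-o(1))jk}.
\end{equation}

Next, join each center other than $x$ to its parent, and each of the $u$ remaining points to
the earliest center covering it. This defines a tree. Summing over the ordered choices of
centers and over the trees, and integrating from the leaves, we find that the measure of the
sets $A$ under consideration is at most
\begin{equation}\label{eq:count}
\big(s\,v(r_+)\big)^{j-1}\,\frac{(j\,v(r_0))^u}{u!}
\le\exp\Big(k+o(jk)-(1-o(1))\,u\,\frac d2\log d\Big).
\end{equation}
Here we used $v(r_0)\le2kr_0^d$ and $k^u/u!\le e^k$. Factors $e^{O(k)}$ are negligible
because $\psi\to\infty$. We distinguish three cases, which together cover all parameters.

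\emph{Case 1: $k\le d\sqrt{\log d}$.} Here $\psi\le2d\sqrt{\log d}$. If
$u\ge k(\log d)^{-1/4}$, then the product of \eqref{eq:integrand} and \eqref{eq:count} is at
most $e^{-k\psi}$. Otherwise $j=(1-o(1))s$, and we use Lemma~\ref{lem:volume} in place of
\eqref{eq:count}. This gives the bound
\[
\exp\Big(-(1-o(1))\Big(sk+k\,\frac d2\log2\Big)\Big)\le e^{-(1-o(1))k\psi}.
\]

\emph{Case 2: $k>d\sqrt{\log d}$ and $\lambda\le(\log d)^5$.} Here
$\psi=(1+o(1))\big(k\wedge\frac d2\log d\big)$. As $j+u>k$, the product of
\eqref{eq:integrand} and \eqref{eq:count} is at most $e^{-(1-o(1))k\psi}$.

\emph{Case 3: $\lambda>(\log d)^5$.} Here $d=(\log n)^{o(1)}$, and hence
$k=(\log n)^{1-o(1)}$. Let $r_1=(\log d)^3/\sqrt{d\lambda}<r_0$, and extend the set of
centers to a maximal $r_1$-separated subset of $A$, with $i$ elements.

Suppose first that $i\le d^3e^{\lambda/2}$, so that $i\le(\log n)^{1/2+o(1)}$. Each of these
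$i$ points, except $x$, is within distance $3$ of an earlier one. All other points of $A$ are
within distance $r_1$ of one of them. For each $i$, the measure of such sets $A$ is at most
\[
\big(i\,v(3)\big)^{i-1}\,\frac{(i\,v(r_1))^{s-i}}{(s-i)!}
\le e^{2k}(2i\,r_1^d)^{s-i}
\le\exp\Big(-(1-o(1))\,k\,\frac d2\log(d\lambda)\Big),
\]
where we used $\log i=O(d)$ and $s-i\ge(1-o(1))k$. This is at most $e^{-(1-o(1))k\psi}$,
also after summing over $i$.

Suppose next that $i>d^3e^{\lambda/2}$. Then some center, which we take as the origin, covers
an $r_1$-separated set $A'\subseteq A$ with at least $e^{\lambda/2}$ elements. For a standard
Gaussian vector $\xi$, Sudakov's inequality \cite[Thm.~3.18]{ledoux} gives
\[
\E\max_{a\in A'}\langle a,\xi\rangle\ge c\,r_1\sqrt{\log|A'|}\ge c\,(\log d)^3/\sqrt d .
\]
The variance of the maximum is at most $2r_0^2$, by the Gaussian Poincar\'e inequality. For
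at least half of all directions $\vartheta$, there is therefore an $a\in A'$ with
$\langle a,\vartheta\rangle\ge c(\log d)^3/d$. For such $\vartheta$ and $a$, and for
$r\le t\le r+(\log d)^2/d$,
\[
\|t\vartheta-a\|^2\le t^2-2ct(\log d)^3/d+2r_0^2\le r^2-1/d .
\]
The set of locations within distance $r$ of $A$ thus has mass at least
$ck\big((1+(\log d)^2/d)^d-1\big)\ge kd^3$. By \eqref{eq:void} with $V=kd^3$, the integrand is
at most $e^{-kd^3/3}$. The measure in \eqref{eq:count} is at most $e^{o(kd^3)}$, so the
contribution of these sets is less than $e^{-k\psi}$.
\end{proof}

\subsection{There is only one large component}\label{sec:large}

Take $\eta=1/2$, so that $v(r)=k/2$, and set
\[
V=kd^3/4,\qquad T=d^{21},\qquad D=\frac{3T}{2\sqrt d}.
\]
Let $e_1$ be the first coordinate vector of a chart.

\begin{lemma}\label{lem:path}
Let $\Omega\subseteq B(0,d^4)$ and $\Omega'\subseteq B(De_1,d^4)$ have mass $V$, and let $K$
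have mass at most $16d^3$. With probability at least $1-e^{-cV}$, there are
$z_0,\dots,z_T\in\cP\setminus K$ such that $z_0\in\Omega$, $z_T\in\Omega'$, consecutive
points are within distance $r$, and each $z_i$ has at most $3k/4+6$ other points of $\cP$
within distance $r$.
\end{lemma}

\begin{proof}
\emph{A random path.} Draw $y\in\Omega$ and $y'\in\Omega'$ with density $1/V$. Draw
$\xi_1,\dots,\xi_T$ uniformly from the cylinder
\[
[\,1/\sqrt d,\,2/\sqrt d\,]\times\{w\in\reals^{d-1}\colon\|w\|\le r-5/d\},
\]
all independently. Let $\pi$ be the law of $(z_0,\dots,z_T)$, where
\[
z_i=y+\xi_1+\dots+\xi_i-\frac iT\,W,\qquad W=y+\xi_1+\dots+\xi_T-y'.
\]
Thus $z_0=y$ and $z_T=y'$.

For a random vector $Y$, let $M(Y)$ be the supremum of its density, with Lebesgue measure
scaled so that the unit ball has mass $k$. The volume of the cylinder is at least a constant
times that of the unit ball, so $M(\xi_1)\le C/k$. For independent random vectors in
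$\reals^d$, Bobkov and Chistyakov \cite{bobkov} proved that
$M(\sum_iY_i)^{-2/d}\ge e^{-1}\sum_iM(Y_i)^{-2/d}$. Hence, for $g\ge1$,
\begin{equation}\label{eq:spread}
M(\xi_1+\dots+\xi_g)\le\frac Ck\,\delta(g),\qquad\text{where }\ \delta(g)=1\wedge(e/g)^{d/2}.
\end{equation}
Set $\delta(0)=1$.

\emph{Marginal densities.} For $I=\{i_1<\dots<i_b\}\subseteq\{0,\dots,T\}$, let $p_I$ be the
density of $(z_i)_{i\in I}$ with respect to $\mu^b$, and let $M_I=\sup p_I$. The set $I$ cuts
$[0,T]$ into gaps of lengths $g_0=i_1,\ g_1=i_2-i_1,\ \dots,\ g_b=T-i_b$. Let $Y_t$ be the sum
of the steps $\xi_i$ in gap $t$, with $y$ added to $Y_0$ and $y'$ subtracted from $Y_b$. The
$Y_t$ are independent and sum to $W$. The vectors $Y_t-(g_t/T)W$, for $t=0,\dots,b$, are
\[
z_{i_1},\quad z_{i_2}-z_{i_1},\quad\dots,\quad z_{i_b}-z_{i_{b-1}},\quad-z_{i_b}.
\]
Any $b$ of them are a volume-preserving linear image of $(z_i)_{i\in I}$. Let $\tau$ be the
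index of a longest gap. We omit the vector with index $\tau$ and condition on $Y_\tau$. The
other $b$ vectors are then an affine image of $(Y_t)_{t\ne\tau}$ with determinant
$(g_\tau/T)^d$. Therefore
\[
M_I\le2^b\,(T/g_\tau)^d\prod_{t\ne\tau}M(Y_t).
\]

For $t\in\{0,b\}$ we have $M(Y_t)\le(C/V)\,\delta(g_t)^{1/2}$. If $g_t\le2$, this follows
from the presence of $y$ or $y'$. If $g_t\ge3$, it follows from \eqref{eq:spread} and
$\delta(g_t)^{1/2}\le k/V$. At least one of the indices $0,b$ differs from $\tau$. Next, we
claim that
\[
(T/g_\tau)^d\le2^{b}\prod_{t\ne\tau}\delta(g_t)^{-1/4}.
\]
The left side is at most $(b+1)^d$, which is at most $2^b$ if $b\ge d^2$. Let $b<d^2$. If
$g_t\le T/d^4$ for all $t\ne\tau$, then $g_\tau\ge(1-d^{-2})T$ and the left side is at most
$2$. Otherwise some factor on the right is at least
$(d^{17}/e)^{d/8}\ge d^{2d}\ge(b+1)^d$. This proves the claim. Altogether,
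\[
M_I\le\frac CV\Big(\frac Ck\Big)^{b-1}\prod_{t\ne\tau}\delta(g_t)^{1/4}.
\]
The set $I$ is determined by $\tau$ and $(g_t)_{t\ne\tau}$, and
$\sum_{g\ge0}\delta(g)^{1/8}\le4$. Since $k\to\infty$, we obtain
\begin{equation}\label{eq:overlap}
\sum_{b\ge1}\Big(\sum_{|I|=b}\sqrt{M_I}\Big)^2
\le\frac CV\sum_{b\ge1}(b+1)^2\,16^b\Big(\frac Ck\Big)^{b-1}=O(1/V).
\end{equation}
The term $b=1$ shows that $\pi$ satisfies the condition on $\nu$ in
Section~\ref{sec:block}.

\emph{Good paths.} Let $\cF_0$ be the family of paths from $\Omega$ to $\Omega'$ that avoid
$K$, have increasing first coordinates and steps of length at most $r$, and have $z_i$ and
$z_{i+g}$ more than $r$ apart whenever $g\ge4$. We check that $\pi(\cF_0)=1-o(1)$. The path
meets $K$ with probability $O(d^3/V)=o(1)$. Since $T\,\E\xi_1=De_1$, Chebyshev's inequality
gives $\|W\|\le T/d$ with probability $1-o(1)$. On this event, each step has Euclidean length
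at most $r-1/d$ and increases the first coordinate by at least $1/(2\sqrt d)$. This also
takes care of all $g>d$. For $4\le g\le d$, the vector $z_{i+g}-z_i$ equals
$(1-g/T)(\xi_{i+1}+\dots+\xi_{i+g})$ plus an independent vector. By \eqref{eq:spread}, it
lies in the unit ball with probability $O((e/4)^{d/2})$, and a union bound over $i$ and $g$
applies.

\emph{Lower tail.} Let $\cF\subseteq\cF_0$ with $\pi(\cF)\ge1/2$, and write $Z=Z(\cF)$. We
follow the proof of Janson's inequality \cite{janson}. For $\gamma\in\cF$, let $U_\gamma$ be
the increase in $Z$ caused by adding the vertices of $\gamma$ to $\cP$. Two paths in $\cF_0$
visit their common vertices in the same order. By Mecke's formula, the bound
$\int p_Ip_{I'}\le M_I\wedge M_{I'}$, and \eqref{eq:overlap},
\[
\Delta:=\int_\cF\E U_\gamma\,d\pi(\gamma)
\le\sum_{b\ge1}\ \sum_{|I|=|I'|=b}\int p_I\,p_{I'}\,d\mu^b=O(1/V).
\]
Both $Z$ and $U_\gamma$ are increasing functions of $\cP$. Bounded decreasing functions of a
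Poisson process are positively correlated \cite[Thm.~20.4]{last}. Hence, for $t\ge0$,
\[
\E\big[Ze^{-tZ}\big]=\int_\cF\E\,e^{-t(Z+U_\gamma)}\,d\pi(\gamma)
\ge\E\,e^{-tZ}\int_\cF\E\,e^{-tU_\gamma}\,d\pi(\gamma)
\ge\Big(\frac12-t\Delta\Big)\,\E\,e^{-tZ}.
\]
Integration gives $\E e^{-tZ}\le e^{-t/2+t^2\Delta/2}$. With $t=1/(4\Delta)$ we get
$\PR{Z\le1/4}\le e^{-1/(32\Delta)}\le e^{-cV}$.

By Lemma~\ref{lem:block}, $\cP$ contains an unblocked path from $\cF_0$ with probability at
least $1-e^{-cV}$. Each of its vertices has, within distance $r$, fewer than $3k/4$ points
off the path and at most $6$ other points on it.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:small} and $k\psi\ge(1+\varepsilon-o(1))\log n$, with probability at least
$1-n^{-\varepsilon+o(1)}$ the event $\cE$ holds and no data point lies in a small component.
Assume this. For a data point $x$, call its $d^3$ centers together with their parents the
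\emph{seed} of $x$. A seed lies in the component of $x$ and has at most $2d^3$ points. These
can be ordered, starting with $x$, so that each later point is within distance $r_+$ of an
earlier one. As in the proof of Lemma~\ref{lem:small}, the balls of radius $r$ around the
centers have a union of mass $(1-o(1))kd^3/2\ge V$.

We claim that, outside a further event of probability $O(n^{-2})$, any two data points $x,x'$
whose distance lies in $[D-10,D+10]$ belong to the same component. If they do not, their
seeds are disjoint. Use the chart around $x$, with $x'$ on the positive first axis. Let
$\Omega$ and $\Omega'$ be subsets of mass $V$ of the two unions of balls. Let $K$ be the set
of locations that have more than $k/8$ points of the two seeds within distance $r$. By
Markov's inequality, $\mu(K)\le16d^3$. Suppose that the data points outside the two seeds
contain a path as in Lemma~\ref{lem:path}. Each of its vertices then has at most
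$3k/4+6+k/8\le k$ other data points within distance $r$, and is joined to all of them. The
path thus connects the two seeds, a contradiction.

If the claim fails at $x$, the chart around $x$ therefore contains two disjoint point sets
that have the geometric properties of seeds and admit no such path. We pass to $\cP$ and
apply Mecke's formula. The measure of all pairs of such sets, including the choice of their
sizes and of their centers, is at most
\[
v(D+10)\,\big(Cd^3\,v(r_+)\big)^{4d^3}=e^{o(V)} .
\]
For each pair, Lemma~\ref{lem:path} bounds the probability that there is no path by
$e^{-cV}$. Since $V\ge(d\log n)/4$, a union bound over $x$ proves the claim.

Now let $x,x''$ be data points at distance at most $7$. By $\cE$, there is a data point $x'$
whose distance from $x$ lies in $[D-3,D+3]$. By the claim, both $x$ and $x''$ belong to the
component of $x'$. Finally, the manifold is connected and is covered by the balls of radius
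$3$ around the data points. Any two data points are thus linked by a chain of data points
with steps of length at most $7$, and $G_k$ is connected. Together with
Section~\ref{sec:lower}, this proves the theorem.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:tsc}}

Within a subspace, a ball of mass $2\sqrt n$ has angular radius at most
$\frac\pi2(2/\sqrt n)^{1/(d-1)}<\theta$. With probability at least $1-Lne^{-c\sqrt n}$, the
$\lfloor\sqrt n\rfloor$ nearest neighbors of every data point therefore lie in its own
subspace. On this event, the TSC graph with $q\le\sqrt n$ is the disjoint union of the
graphs $G_q$ of the sets $\X_\ell$. Part (a) now follows from Theorem~\ref{thm:main}.

Almost surely, any $d$ points of $\X_\ell$ are linearly independent. As observed in
\cite{hab}, modified TSC then selects exactly $d$ neighbors for every point. For the same
reason, all $d$ coefficients are nonzero. Its graph is thus the disjoint union of the graphs
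$G_d$. For large $d$,
\[
d\,\psi(d)=\big(1+\tfrac12\log2\big)d^2=(d/d^*)^2\log n ,
\]
and $\psi(k)/k$ is nonincreasing in $k$. Hence $d\ge(1+\varepsilon)d^*$ implies
$d\ge(1+\varepsilon)\kappa$, and $d\le(1-\varepsilon)d^*$ implies
$d\le(1-\varepsilon)\kappa$. Part (b) follows from Theorem~\ref{thm:main}, applied with
$\varepsilon/2$. \qed

\end{document}
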